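\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\be}{\mathbf e}
\newcommand{\bc}{\mathbf c}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Aizerman property of first-order neutral differential equations
with one delay:\\ Application to global neural control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

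\begin{abstract}
This paper proves that Aizerman's conjecture holds for gradient systems under
proportional-derivative (PD) feedback with scalar gains and one delay. If the
scalar linear neutral equations associated with a sector are exponentially
stable, then the closed loop is globally exponentially stable for every
Lipschitz gradient field in that sector, in every dimension. The result is
applied to multi-layer Hopfield networks with a common leakage rate, arbitrary
feedforward weights and symmetric semidefinite recurrent weights. For the class
of sector-bounded activations, we obtain the exact set of globally stabilizing
gains. For bounded activations that are differentiable at zero, we also obtain a
formula for the best global decay rate that can be prescribed for the whole
class. For a neuron with unstable pole $\mu-\nu$, local stabilization is possible
for delays below $2/(\mu-\nu)$, but global stabilization for all sigmoids is
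possible exactly for delays below $\pi/(2(\mu-\nu))$. For the $\tanh$ neuron,
local exponential stability implies global exponential stability whenever the
derivative gain is at most $1/2$, and this constant is sharp. Semidefiniteness
cannot be dropped: for every irreducible indefinite symmetric weight matrix,
there are parameters and monotone activations for which all linear networks in
the sector are stable while the nonlinear network oscillates.
\end{abstract}

\section{Introduction}

The object of this paper is the nonlinear neutral equation
\begin{equation}\label{eq:intro}
\dot y(t)=-f(y(t))-k_p\,y(t-\tau)-k_d\,\dot y(t-\tau),\qquad y(t)\in\R^n,
\end{equation}
where $f$ is a gradient field, $k_p$ and $k_d$ are real gains, and $\tau>0$. We
ask when its global behavior can be read off from the scalar quasipolynomials
\begin{equation}\label{eq:introDelta}
s+a+e^{-\tau s}(k_ds+k_p),\qquad a\in\R .
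\end{equation}

The question comes from neural control. The Hopfield neuron \cite{Hopfield}
\begin{equation}\label{eq:neuron}
\dot y(t)=-\nu y(t)+\mu g(y(t))+I(t),\qquad \nu,\mu>0,
\end{equation}
with $g=\tanh$ has an unstable rest state when $\mu>\nu$. Tamekue, Boussaada and
Trabelsi \cite{TBT} stabilize it by the delayed proportional-derivative (PD) law
\begin{equation}\label{eq:PD}
I(t)=-k_p\,y(t-\tau)-k_d\,\dot y(t-\tau).
\end{equation}
They assign three real roots to \eqref{eq:introDelta} with $a=\nu-\mu$. The
largest one is then the spectral abscissa, by the \emph{Coexisting Real Roots
Induced Dominance} (CRRID) property; see also \cite{SBN}, and \cite{BMN} for
multiple roots. The resulting decay estimate holds only near the origin. Two
problems are left open at the end of \cite{TBT}: global exponential stability of
the nonlinear equation with a prescribed rate, and the passage to multi-layer
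networks.

The first problem is an instance of Aizerman's problem. Does the stability of all
linear systems with slopes in $[a_1,a_2]$ imply global stability for all
nonlinearities in that sector? For ordinary differential equations, the answer
can be negative from order three on; see the survey \cite{LK}. Since
\eqref{eq:introDelta} can have three real roots, and infinitely many others with
comparable real parts, a positive answer cannot be expected from a planar
argument.

For delay equations, the problem was posed by R\u asvan \cite{Rasvan} in a
delay-independent and a delay-dependent form. His model example is the scalar
retarded case ($n=1$, $k_d=0$) of \eqref{eq:intro}, approached through Popov's
inequality \cite{Popov,PH}, and we claim no priority for that case. A partial
solution for second-order equations is given in \cite{Altshuller}. For neutral
systems, Gil' \cite{Gil} proved a generalized Aizerman property under the
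assumption that the Green function is positive, which excludes oscillatory closed
loops. Without delay, Popov's method with exponential weights is applied to
gradient nonlinearities in \cite{Gannot}, and contraction rates of Hopfield
networks with symmetric weights are obtained in \cite{CGDRB}. For the linearized
neuron, the delay margin $2/(\mu-\nu)$ is classical \cite{SDB,MM}. We know of no
earlier result that covers the whole stability region of the neutral equation, or
that identifies the global delay margin.

We prove three groups of results. First, Aizerman's conjecture is true for
\eqref{eq:intro} with Lipschitz gradient fields, for all gains, delays, sectors
and dimensions (Theorem~\ref{thm:aizerman}). The passage from a frequency
inequality to stability is Popov's argument. The new point is that this
inequality follows from linear stability alone, because of a convexity property
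of the function $\omega\cot(\omega/2)$. Second, we compute the best decay rate
that one pair of gains can impose on a whole sector (Theorem~\ref{thm:rate}).
This solves both problems of \cite{TBT} for networks whose layers have symmetric
semidefinite recurrent weights (Theorem~\ref{thm:network} and
Corollary~\ref{cor:design}). In particular, the global delay margin of
\eqref{eq:neuron} over all sector-bounded activations is $\pi/(2(\mu-\nu))$, and
every design that is locally exponentially stabilizing with $k_d\le 1/2$ is
globally so. Third, we construct periodic solutions showing that the constants
$\pi/2$ and $1/2$ and the semidefiniteness assumption are sharp
(Theorems~\ref{thm:sharp} and~\ref{thm:indefinite}).

Section~\ref{s:settings} fixes the notation and describes the linear stability
region. Section~\ref{s:main} proves the Aizerman property and the rate formula.
Section~\ref{s:application} treats neural networks, and
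Section~\ref{s:discussion} states what remains open.

\section{Problem settings and prerequisites}\label{s:settings}

Let $\alpha,\beta\in\R$ and $\tau>0$; in the applications, $\alpha=k_d$ and
$\beta=k_p$. We write \eqref{eq:intro} in Hale's form, with a disturbance
$h\in L^2_{\rm loc}$:
\begin{equation}\tag{NDE}\label{eq:NDE}
\cD y+f(y)=h,\qquad
\cD y(t):=\frac{d}{dt}\bigl(y(t)+\alpha y(t-\tau)\bigr)+\beta y(t-\tau).
\end{equation}
A solution is a continuous function $y$ on $[-\tau,\infty)$ such that
$y+\alpha y(\cdot-\tau)$ is locally absolutely continuous and \eqref{eq:NDE}
holds for almost every $t\ge0$. We set $y_t=y(t+\cdot)\in C^0([-\tau,0],\R^n)$
and denote the supremum norm by $\|\cdot\|$. For globally Lipschitz $f$, the
method of steps gives existence, uniqueness and continuous dependence. When
$h=0$, the equation is \emph{globally exponentially stable with rate $\sigma>0$}
if, for some $C$ and all $y_0$,
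\begin{equation}\label{eq:GES}
|y(t)|\le Ce^{-\sigma t}\|y_0\|\qquad(t\ge0).
\end{equation}
It is \emph{locally} exponentially stable if this holds for small $\|y_0\|$.

For $a_1\le a_2$, let $\cS[a_1,a_2]$ be the set of globally Lipschitz gradient
fields $f:\R^n\to\R^n$, $n\ge1$, such that
\[
\langle f(y)-a_1y,\;a_2y-f(y)\rangle\ge0\qquad(y\in\R^n).
\]
For $n=1$, these are all the Lipschitz functions with $a_1\le f(y)/y\le a_2$. To
the linear field $f(y)=ay$ we attach
\[
\Delta_a(s)=s+a+e^{-\tau s}(\alpha s+\beta),\qquad
\rho(a)=-\sup\{\Re s\mid\Delta_a(s)=0\},
\]
and we call $\cH=\{a\in\R\mid\rho(a)>0\}$ the \emph{Hurwitz set}. We use the
following standard facts \cite[Chapters~1 and~9]{HVL}.

\begin{lemma}\label{lem:linear}
If $\rho(a)>\sigma$, then $|\alpha|e^{\tau\sigma}<1$, and there is $c>0$ such
that $|\Delta_a(s)|\ge c(1+|s|)$ for $\Re s\ge-\sigma$. If $J$ is a real matrix
whose eigenvalues $a$ are real and satisfy $\rho(a)>\sigma$, then there is $K$
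such that every solution of $\cD y+Jy=h$ satisfies
\begin{equation}\label{eq:voc}
\|y_t\|\le Ke^{-\sigma t}\|y_0\|+K\int_0^te^{-\sigma(t-r)}|h(r)|\,dr .
\end{equation}
\end{lemma}

Rescaling time replaces $(\tau,\alpha,\beta,f)$ by $(1,\alpha,\tau\beta,\tau f)$.
In the rest of this section, $\tau=1$ and $|\alpha|<1$. Then
$\Delta_a(i\omega)=a+X(\omega)+iY(\omega)$ with
\[
X=\beta\cos\omega+\alpha\omega\sin\omega,\qquad
Y=\omega(1+\alpha\cos\omega)-\beta\sin\omega .
\]
Introduce
\begin{equation}\label{eq:UV}
p=\frac{1+\alpha}2,\qquad m=\frac{1-\alpha}2,\qquad
U=\frac{\beta-a}{2p},\qquad V=\frac{\beta+a}{2m}.
\end{equation}
Expanding the exponentials gives $e^{i\omega/2}\Delta_a(i\omega)=E_1+iE_2$, where
\begin{equation}\label{eq:E}
E_1=2m\Bigl(V\cos\frac\omega2-\omega\sin\frac\omega2\Bigr),\qquad
E_2=2p\Bigl(\omega\cos\frac\omega2-U\sin\frac\omega2\Bigr).
\end{equation}
This leads to the functions
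\[
u=\omega\cot(\omega/2),\qquad v=\omega\tan(\omega/2),\qquad uv=\omega^2 .
\]
As $\omega$ runs through $(0,\pi)$, $u$ decreases from $2$ to $0$ and $v$
increases from $0$ to $\infty$. The following lemma is the source of all the
frequency inequalities below.

\begin{lemma}[Convexity]\label{lem:convex}
For $\omega\in(0,\pi)$, $v$ is a strictly convex function of $u$. Let $(U,V)$ be
a point of this curve, and let $\kappa$ be the value of $-u\,dv/du$ at that
point. Then $\kappa>U+V$, and for every $\omega>0$ outside $2\pi\Z$,
\begin{equation}\label{eq:tangent}
\omega^2-Vu\ \ge\ -\kappa(u-U)-(u-U)^2,\qquad u=\omega\cot(\omega/2).
\end{equation}
\end{lemma}

\begin{proof}
On $(0,2\pi)$, the function $u$ decreases from $2$ to $-\infty$, and
\[
\frac{du}{d\omega}=\frac{\sin\omega-\omega}{2\sin^2(\omega/2)}
=-\frac{\omega^2+u^2-2u}{2\omega}.
\]
Write $\omega^2=x(u)$ on this interval. Since $2u/(x+u^2)=\sin\omega/\omega$,
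\begin{equation}\label{eq:xprime}
x'=-\frac{4x}{x+u^2-2u},\qquad
(x+u^2)'=-4\,\frac{(1-u/2)/\omega^2}{(\omega-\sin\omega)/\omega^3}.
\end{equation}
The last numerator equals $\sum_{k\ge1}2/(4\pi^2k^2-\omega^2)$, which is positive
and increasing in $\omega$. The denominator is positive and decreasing. Indeed,
its derivative has the sign of $3\sin\omega/(2+\cos\omega)-\omega$, a function
that vanishes at $0$ and has derivative $-(1-\cos\omega)^2/(2+\cos\omega)^2$.
Hence $(x+u^2)'$ increases with $u$, that is, $x''\ge-2$ on $(-\infty,2)$.

For $0<u<2$, the first formula in \eqref{eq:xprime} gives $x'<-4$.
Differentiating $x=uv$, we get
\[
-uv'=v-x'>v+4,\qquad uv''=x''-2v'>-2+8/u>0 .
\]
This proves strict convexity and $\kappa=V-x'(U)>U+V$. Finally,
\eqref{eq:tangent} reads
\[
\omega^2\ge x(U)+x'(U)(u-U)-(u-U)^2 .
\]
If $u<2$, this follows from $\omega^2\ge x(u)$ and $x''\ge-2$. If $u\ge2$, then
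$\omega>2\pi$, while the right-hand side is at most $x(U)<\pi^2$.
\end{proof}

For $\omega\in(0,\pi)$, define
\[
A(\omega)=mv-pu=-\frac{\omega(\alpha+\cos\omega)}{\sin\omega},\qquad
B(\omega)=mv+pu=\frac{\omega(1+\alpha\cos\omega)}{\sin\omega}.
\]
The function $A$ is increasing, $B(0^+)=1+\alpha$, $B(\pi^-)=\infty$, and
\begin{equation}\label{eq:AB}
Y=(B-\beta)\sin\omega,\qquad B=\omega\sin\omega-A\cos\omega,\qquad
B'=\frac B\omega+\frac A{\sin\omega}.
\end{equation}
The stability chart of $\Delta_a$ is classical \cite{FK}. We need its sections at
fixed gains, and include a short proof.

\begin{lemma}[The Hurwitz set]\label{lem:hurwitz}
One has
\begin{equation}\label{eq:H}
\cH=\{A(\omega)+B(\omega)-\beta\mid 0<\omega<\pi,\ B(\omega)>\beta\}.
\end{equation}
Consequently, exactly one of the following cases occurs.
\begin{enumerate}
\item $B>\beta$ on $(0,\pi)$, and $\cH=(-\beta,\infty)$.
\item $\beta\ge1+\alpha$, the equation $B=\beta$ has a single root $\omega_2$,
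and $\cH=(A(\omega_2),\infty)$.
\item $\beta<1+\alpha$, the equation $B=\beta$ has the roots
$\omega_1\le\omega_2$, and
\[
\cH=(-\beta,A(\omega_1))\cup(A(\omega_2),\infty),\qquad A(\omega_1)<0 .
\]
\end{enumerate}
The third case occurs for some $\beta$ if and only if $\alpha>1/2$. If
$\beta>\inf B$, then $B'(\omega_2)>0$, and $B'(\omega_1)<0$ in the third case.
\end{lemma}

\begin{proof}
If $V\le0$, then $\Delta_a(0)\le0$ and there is a root in $[0,\infty)$. Fix
$\alpha$ and $V>0$, and let $U$ vary. The roots with $\Re s\ge-\eps$ stay locally
bounded for small $\eps>0$, so stability can change only through an imaginary
root. By \eqref{eq:E}, $i\omega$ with $\omega>0$ is a root exactly when
\begin{equation}\label{eq:crossing}
\omega\tan(\omega/2)=V,\qquad \omega^2=UV .
\end{equation}
Such a root is simple, and implicit differentiation gives
\[
\Re\frac{ds}{dU}=\frac{-2p\sin(\omega/2)E_1'}{E_1'^2+E_2'^2}
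=\frac{2pm\sin\omega\;(\omega\tan(\omega/2))'}{E_1'^2+E_2'^2}>0 .
\]
At $U=-m^2V/p^2<0$, we have $\Delta_a=(s+a)(1+\alpha e^{-s})$ with $a>0$, which
is stable. Hence $\Delta_a$ is stable exactly before the first crossing, that is,
when $U<u(\omega)$, where $\omega\in(0,\pi)$ solves $v(\omega)=V$. Since
$\beta=mV+pU$ and $a=2mV-\beta$, this is \eqref{eq:H}.

By Lemma~\ref{lem:convex}, $B$ is strictly convex as a function of $u$. This
gives the three cases and the signs of $B'$. As $\omega\to0$, $dv/du\to-3$, so
$dB/du\to p-3m=2\alpha-1$. Thus $B$ takes values below $1+\alpha$ if and only if
$\alpha>1/2$. In the third case $B'(\omega_1)\le0$, so $A(\omega_1)<0$ by
\eqref{eq:AB}.
\end{proof}

\section{Main results}\label{s:main}

Section~\ref{ss:frequency} shows that linear stability on a sector implies
Popov's inequality. Section~\ref{ss:aizerman} deduces global exponential
estimates, and Section~\ref{ss:rate} optimizes the gains.

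\subsection{From linear stability to a frequency inequality}\label{ss:frequency}

\begin{proposition}\label{pro:popov}
Let $\tau=1$ and $[a_1,a_2]\subset\cH$. There exist $q\ge0$ and $\delta>0$ such
that
\begin{equation}\label{eq:popov}
\Re\bigl(\Delta_{a_1}(i\omega)\overline{\Delta_{a_2}(i\omega)}\bigr)
+q\,\omega Y(\omega)\ge\delta(1+\omega^2)\qquad(\omega\in\R).
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:linear}, $|\alpha|<1$ and
$|\Delta_{a_1}(i\omega)|^2\ge c(1+\omega^2)$ for some $c>0$. Both sides of
\eqref{eq:popov} are even, so we take $\omega\ge0$ and omit the argument
$i\omega$. Since
$\Re(\Delta_{a_1}\overline{\Delta_{a_2}})=|\Delta_{a_1}|^2+(a_2-a_1)(X+a_1)$, a
sufficient condition for \eqref{eq:popov} is
\begin{equation}\label{eq:line}
X+b+q_0\,\omega Y\ge0\quad\text{on }[0,\infty),\qquad
\text{for some }b\le a_1\text{ and }q_0\ge0 .
\end{equation}

\emph{Case 1: $\beta<0$.} Here $\cH=(|\beta|,\infty)$. The identity
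$X^2+(Y-\omega)^2=\beta^2+\alpha^2\omega^2$ gives
\[
2|\beta|(X+|\beta|)+2\omega Y=(X+|\beta|)^2+Y^2+(1-\alpha^2)\omega^2\ge0,
\]
which is \eqref{eq:line}.

\emph{Case 2: $0\le\beta\le\inf B$.} Then $Y\ge0$ on $[0,\pi]$ by \eqref{eq:AB},
and on $[\pi,2\pi]$ because $\sin\omega\le0$ there. As
$Y(\omega+2\pi)\ge Y(\omega)$, we have $\omega Y\ge0$ everywhere. At a zero of
$\omega Y$, the first term of \eqref{eq:popov} equals $(X+a_1)(X+a_2)$. This is
positive, since otherwise $\Delta_a(i\omega)=0$ for some $a\in[a_1,a_2]$. For
large $\omega$, the first term is $O(\omega^2)$ and
$\omega Y\ge(1-|\alpha|)\omega^2/2$. By compactness, \eqref{eq:popov} holds for
large $q$.

In the remaining cases $\beta>\inf B$. Let $b=A(\omega_j)$, where $j=2$ if
$[a_1,a_2]$ lies in the unbounded component of $\cH$, and $j=1$ otherwise. The
coordinates \eqref{eq:UV} of $\Delta_b$ are $(U,V)=(u(\omega_j),v(\omega_j))$.
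Take $\kappa$ from Lemma~\ref{lem:convex}, so that $dB/du=p-m\kappa/U$ at
$\omega_j$. By continuity, we may assume $\omega\notin2\pi\Z$. Put
\[
S=\sin(\omega/2),\qquad \xi=u-U,\qquad \eta=\omega^2-Vu .
\]
Then $\eta\ge-\kappa\xi-\xi^2$ by \eqref{eq:tangent}. Moreover,
$E_1=-2mS\eta/\omega$ and $E_2=2pS\xi$, whence
\begin{equation}\label{eq:three}
\frac{X+b}{2S^2}=p\xi-\frac{mu\eta}{\omega^2},\qquad
\frac{\omega Y}{2S^2}=pu\xi+m\eta,\qquad
\frac{|\Delta_b|^2}{4S^2}=p^2\xi^2+\frac{m^2\eta^2}{\omega^2}.
\end{equation}

\emph{Case 3: $j=2$.} Here $B'(\omega_2)>0$, that is, $m\kappa>pU$. Set
\[
r=\frac{p(1+U/V)}{m\kappa-pU}>0,\qquad q_0=\frac1V+r,
\]
so that $p(1+q_0U)=mr\kappa$. Since
$-u\eta/\omega^2=-\eta/V+\eta^2/(V\omega^2)\ge-\eta/V$, we obtain from
\eqref{eq:three}
\[
\frac{X+b+q_0\,\omega Y}{2S^2}\ \ge\ p(1+q_0U)\xi+pq_0\xi^2+mr\eta
\ \ge\ (pq_0-mr)\xi^2 .
\]
Now $1<q_0V$ and $U+V<\kappa$ give $mr\kappa=p(1+q_0U)<pq_0\kappa$. Hence
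\eqref{eq:line} holds.

\emph{Case 4: $j=1$.} Here $pU>m\kappa$, and so $p>m$. Since
$\Delta_{-\beta}=\Delta_b-2mV$ and $\eta+Vu=\omega^2$, \eqref{eq:three} gives
\[
\frac{\Re(\Delta_{-\beta}\overline{\Delta_b})}{4S^2}=p^2\xi^2-pmV\xi+m^2\eta .
\]
Set $r=m(pV+m\kappa)/(pU-m\kappa)>0$, so that $p(rU-mV)=m(m+r)\kappa$. Then
\begin{equation}\label{eq:window}
\begin{aligned}
\frac{\Re(\Delta_{-\beta}\overline{\Delta_b})+2r\,\omega Y}{4S^2}
&=p(p+r)\xi^2+m(m+r)(\kappa\xi+\eta)\\
&\ge\bigl(p(p+r)-m(m+r)\bigr)\xi^2\ge0 .
\end{aligned}
\end{equation}
As $a_1,a_2\in(-\beta,b)$, we can write
$\Delta_{a_i}=(1-t_i)\Delta_{-\beta}+t_i\Delta_b$ with $0<t_i<1$. With
$t=t_1+t_2-2t_1t_2>0$,
\[
\Re(\Delta_{a_1}\overline{\Delta_{a_2}})
=(1-t_1)(1-t_2)|\Delta_{-\beta}|^2+t_1t_2|\Delta_b|^2
+t\,\Re(\Delta_{-\beta}\overline{\Delta_b}).
\]
The sum of the first two terms dominates a positive multiple of
$|\Delta_{a_1}|^2$. By \eqref{eq:window}, inequality \eqref{eq:popov} holds with
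$q=2rt$.
\end{proof}

\subsection{Global exponential estimates}\label{ss:aizerman}

We can now prove the first main result.

\begin{theorem}[Aizerman property]\label{thm:aizerman}
Let $\alpha,\beta\in\R$, $\tau>0$ and $a_1\le a_2$. Equation \eqref{eq:NDE} with
$h=0$ is globally exponentially stable for every $f\in\cS[a_1,a_2]$ if and only
if $[a_1,a_2]\subset\cH$. In that case there are $C,\eps>0$, independent of $n$
and $f$, such that all solutions of \eqref{eq:NDE} satisfy
\begin{equation}\label{eq:ISS}
|y(t)|\le C(1+\operatorname{Lip}f)\,e^{-\eps t}\|y_0\|
+C\Bigl(\int_0^te^{-2\eps(t-r)}|h(r)|^2\,dr\Bigr)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
Necessity follows by taking $f(y)=ay$. For sufficiency, let $\tau=1$ and
$\Lambda=a_2-a_1$. Write $\phi(y)=f(y)-a_1y=\nabla\Phi(y)$ with $\Phi(0)=0$. The
sector condition gives
\begin{equation}\label{eq:sector}
|\phi(y)|^2\le\Lambda\langle\phi(y),y\rangle,\qquad
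|\Lambda y-2\phi(y)|\le\Lambda|y|,\qquad 0\le\Phi(y)\le\Lambda|y|^2/2 .
\end{equation}
Take $q$ and $\delta$ from Proposition~\ref{pro:popov}, and set
\[
\Pi(s)=\Re\bigl(\Delta_{a_1}(s)\,\overline{(\Delta_{a_2}(s)+qs)}\bigr).
\]
Then $\Pi(i\omega)$ is the left-hand side of \eqref{eq:popov}, and
$\Pi(i\omega-\eps)-\Pi(i\omega)=O(\eps(1+\omega^2))$ for $0<\eps\le1$. Fix
$\eps\in(0,\rho(a_1)/2)$ so small that $q\Lambda\eps\le\delta/4$ and
$\Pi(s)\ge\frac\delta2(1+|s|^2)$ on the line $\Re s=-\eps$.

Consider first a solution $z$ with $z_0=0$, extended by zero to negative times.
By the method of steps, $z\in H^1_{\rm loc}(\R)$. Fix $T>0$ and put
\[
N^2=\int_0^Te^{2\eps t}(|z|^2+|\dot z|^2)\,dt,\qquad
M^2=\int_0^Te^{2\eps t}|h|^2\,dt .
\]
Let $\psi=(h-\phi(z))\mathbf 1_{[0,T]}$, and let $\tilde z$ solve
$(\cD+a_1)\tilde z=\psi$ with zero initial function. Then $\tilde z=z$ on
$[0,T]$, and $e^{\eps t}\tilde z\in H^1(\R)$ by Lemma~\ref{lem:linear}. Since
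$\psi+\Lambda\tilde z=(\cD+a_2)\tilde z$, Plancherel's theorem on the line
$\Re s=-\eps$ yields
\[
\frac\delta2N^2\le\int_0^Te^{2\eps t}
\langle\psi,\psi+\Lambda z+q\dot z\rangle\,dt .
\]
The scalar product under the integral equals
\[
|h|^2+\langle h,\Lambda z-2\phi(z)+q\dot z\rangle
+\bigl(|\phi(z)|^2-\Lambda\langle\phi(z),z\rangle\bigr)-q\frac{d}{dt}\Phi(z).
\]
By \eqref{eq:sector}, the third term is nonpositive. After an integration by
parts, the last term contributes at most $q\Lambda\eps N^2$. Therefore
$\frac\delta4N^2\le M^2+(\Lambda+q)MN$, so $N\le C_1M$ with
$C_1=C_1(\delta,\Lambda,q)$. As $e^{2\eps T}|z(T)|^2\le(1+2\eps)N^2$, this proves
\eqref{eq:ISS} for zero initial functions.

A solution $y$ with a continuous initial function need not be differentiable. Let
$w$ solve $(\cD+a_1)w=0$ with $w_0=y_0$, so that
$|w(t)|\le Ke^{-2\eps t}\|y_0\|$. Here $K$ is the constant of the scalar
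equation, as one sees by projecting on a unit vector. The function $z=y-w$ has
zero initial function and solves
\[
\cD z+f(z)=h+a_1w+f(z)-f(z+w).
\]
The right-hand side is bounded by $|h|+(|a_1|+\operatorname{Lip}f)|w|$. The
previous step applied to $z$ gives \eqref{eq:ISS}.
\end{proof}

\subsection{Assigning a decay rate to a whole sector}\label{ss:rate}

By Theorem~\ref{thm:aizerman}, a global design must control the spectra of all
the $\Delta_a$, $a\in[a_1,a_2]$, at once. The second main result solves this
problem.

\begin{theorem}[Best assignable rate]\label{thm:rate}
Let $\tau>0$, $a_1<a_2$ and $\sigma\in\R$. There exist $\alpha,\beta$ such that
$\rho(a)>\sigma$ for all $a\in[a_1,a_2]$ if and only if
\begin{equation}\label{eq:sigmastar}
\sigma<\sigma^*(a_1,a_2):=a_2+\frac1\tau\max_{0<\omega\le\pi/2}
\frac{\omega\sin\omega-\tau(a_2-a_1)}{1-\cos\omega}.
\end{equation}
Suitable gains are obtained as follows. Put $b_i=\tau(a_i-\sigma)$. Let
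$\omega_0=\pi/2$ if $b_2\ge-1$; otherwise let $\omega_0\in(0,\pi/2)$ solve
$1+\omega_0\cot\omega_0=-b_2$. Choose
\[
\tilde\alpha=\frac{\sin\omega_0}{\omega_0},\qquad
-b_1<\tilde\beta<\omega_0\sin\omega_0-b_2\cos\omega_0,
\]
and set
\begin{equation}\label{eq:gains}
\alpha=e^{-\tau\sigma}\tilde\alpha,\qquad
\beta=e^{-\tau\sigma}\bigl(\sigma\tilde\alpha+\tilde\beta/\tau\bigr).
\end{equation}
If $\tau(a_2-a_1)\ge\pi/2-1$, then $\sigma^*(a_1,a_2)=a_1+\pi/(2\tau)$.
\end{theorem}

\begin{proof}
Under the bijection \eqref{eq:gains} between pairs of gains,
\begin{equation}\label{eq:shift}
\tau\Delta_a(-\sigma+z/\tau)=z+\tau(a-\sigma)+e^{-z}(\tilde\alpha z+\tilde\beta).
\end{equation}
In this proof, $\cH$, $A$ and $B$ refer to $(\tilde\alpha,\tilde\beta)$ and the
unit delay. We must decide when $[b_1,b_2]\subset\cH$ is possible. Condition
\eqref{eq:sigmastar} is equivalent to
\begin{equation}\label{eq:G}
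-b_1<G(\omega):=\omega\sin\omega-b_2\cos\omega
\quad\text{for some }\omega\in(0,\pi/2].
\end{equation}

Assume that $[b_1,b_2]\subset\cH$. Then $|\tilde\alpha|<1$ and
$-b_1<\tilde\beta$. If $-b_1<\pi/2$, then \eqref{eq:G} holds with
$\omega=\pi/2$. Otherwise $\tilde\beta>\pi/2=B(\pi/2)$. Hence $\omega_2>\pi/2$
and
\[
A(\omega_2)>A(\pi/2)=-\tilde\alpha\pi/2>-\pi/2\ge b_1 .
\]
So $[b_1,b_2]$ lies in the bounded component $(-\tilde\beta,A(\omega_1))$, with
$\omega_1<\pi/2$. By \eqref{eq:AB},
\[
-b_1<\tilde\beta=\omega_1\sin\omega_1-A(\omega_1)\cos\omega_1<G(\omega_1).
\]

Conversely, assume \eqref{eq:G}. We have
$G'=(1+b_2+\omega\cot\omega)\sin\omega$. If $b_2\le-2$, then $G<G(0)=-b_2<-b_1$
on $(0,\pi/2]$, which is excluded. Thus $\omega_0$ is well defined and maximizes
$G$, and the interval for $\tilde\beta$ is not empty. With
$\tilde\alpha=\sin\omega_0/\omega_0$, we find
\[
A(\omega_0)=-1-\omega_0\cot\omega_0,\qquad B(\omega_0)=G(\omega_0),\qquad
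B'(\omega_0)=\Bigl(\frac1{\omega_0}-\frac{\omega_0}{\sin^2\omega_0}\Bigr)
\cos\omega_0\le0 .
\]
If $\omega_0=\pi/2$, then $\min B=\pi/2>\tilde\beta$, so
$\cH=(-\tilde\beta,\infty)$. Otherwise $A(\omega_0)=b_2$ and $B>\tilde\beta$ on
$(0,\omega_0]$, so \eqref{eq:H} gives $(-\tilde\beta,b_2]\subset\cH$. In both
cases $[b_1,b_2]\subset\cH$.

Finally, \eqref{eq:G} holds with $\omega=\pi/2$ whenever
$\sigma<a_1+\pi/(2\tau)$. If $\tau(a_2-a_1)\ge\pi/2-1$ and
$\sigma=a_1+\pi/(2\tau)$, then $b_2\ge-1$ and $\max G=\pi/2=-b_1$, so
\eqref{eq:G} fails.
\end{proof}

\section{Application to the prescribed global exponential stabilization of
multi-layer neural networks}\label{s:application}

Consider the network $\dot y=-\nu y+Wg(y)+I$ in $\R^n$, with $\nu>0$ and the
feedback \eqref{eq:PD}. With $\alpha=k_d$ and $\beta=k_p$, the closed loop is
\begin{equation}\label{eq:network}
(\cD+\nu)y=Wg(y),\qquad g(y)=(g_1(y_1),\dots,g_n(y_n)).
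\end{equation}
We call $g$ \emph{admissible} if each $g_i$ is globally Lipschitz and
$0\le g_i(r)/r\le1$ for $r\ne0$. We call it \emph{saturating} if it is also
bounded and differentiable at $0$.

We call $W$ \emph{layered} if it is block lower triangular and each diagonal
block is symmetric and either positive or negative semidefinite. The diagonal
blocks are the recurrent weights of the layers. The feedforward blocks below them
are arbitrary. We denote by $[\lambda_-,\lambda_+]$ the smallest interval
containing $0$ and the eigenvalues of $W$. The neuron \eqref{eq:neuron} is the
case $n=1$, $[\lambda_-,\lambda_+]=[0,\mu]$.

\subsection{Global stability and exact decay rates}

\begin{theorem}\label{thm:network}
Let $W$ be layered. The network \eqref{eq:network} is globally exponentially
stable for every admissible $g$ if and only if
\begin{equation}\label{eq:cond}
[\nu-\lambda_+,\nu-\lambda_-]\subset\cH .
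\end{equation}
Assume \eqref{eq:cond}, let $g$ be saturating, and put
\[
\sigma_0=\min\{\rho(\nu-\lambda)\mid\lambda\text{ eigenvalue of }Wg'(0)\},\qquad
\sigma_\infty=\rho(\nu).
\]
Then these numbers are positive, and the following holds.
\begin{enumerate}
\item For $0<\sigma<\sigma_0$, estimate \eqref{eq:GES} holds on every bounded set
of initial functions, with $C$ depending on the set.
\item For $0<\sigma<\min(\sigma_0,\sigma_\infty)$, it holds for all initial
functions with a single constant $C$.
\item For $\sigma>\min(\sigma_0,\sigma_\infty)$, no such constant exists.
\end{enumerate}
\end{theorem}

\begin{proof}
The choices $g(y)=\gamma y$, $0\le\gamma\le1$, show that \eqref{eq:cond} is
necessary. For sufficiency, we argue by induction over the layers. The $j$th
layer satisfies
\[
(\cD+\nu)y^j=W_jg^j(y^j)+h^j,
\]
where $h^j$ comes from the preceding layers. By induction,
$|h^j(t)|\le Ce^{-\eps t}\|y_0\|$ for some $C,\eps>0$. Write $W_j=\pm R^2$ with
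$R$ symmetric, and define $w$ and $z$ by
\[
(\cD+\nu)w=h^j,\quad w_0=y^j_0;\qquad
(\cD+\nu)z=\pm Rg^j(y^j),\quad z_0=0 .
\]
Then $y^j=w+Rz$ by uniqueness. Since $\nu\in\cH$, \eqref{eq:voc} gives an
exponential bound for $w$, linear in $\|y_0\|$. The field $\chi(z)=Rg^j(Rz)$ is a
Lipschitz gradient, and
\[
|\chi(z)|^2\le\|W_j\|\,|g^j(Rz)|^2\le\|W_j\|\,\langle\chi(z),z\rangle .
\]
Hence $f(z)=\nu z\mp\chi(z)$ belongs to $\cS[\nu-\|W_j\|,\nu]$ or to
$\cS[\nu,\nu+\|W_j\|]$, according to the sign. By \eqref{eq:cond}, this sector
lies in $\cH$. Moreover,
\[
\cD z+f(z)=\pm R\bigl(g^j(Rz+w)-g^j(Rz)\bigr)=O(|w|).
\]
Theorem~\ref{thm:aizerman} gives an exponential bound for $z$, which completes
the induction.

Now let $g$ be saturating and $\Gamma=g'(0)$. The eigenvalues of $W\Gamma$ are
those of the blocks $\Gamma_j^{1/2}W_j\Gamma_j^{1/2}$. They lie in
$[\lambda_-,\lambda_+]$, so $\sigma_0$ and $\sigma_\infty$ are positive.

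To prove 1, take $\sigma<\sigma'<\sigma_0$, and let $K$ be the constant in
\eqref{eq:voc} for $J=\nu\Id-W\Gamma$ and the rate $\sigma'$. On a small ball,
$K|W(g(y)-\Gamma y)|\le(\sigma'-\sigma)|y|$. By global exponential stability, the
solutions issued from a bounded set remain in this ball after a common time $T$,
and $\|y_t\|\le C\|y_0\|$ for $t\le T$. Then \eqref{eq:voc} and Gronwall's lemma
give $\|y_t\|\le Ke^{-\sigma(t-T)}\|y_T\|$ for $t\ge T$.

To prove 2, it remains to treat $\|y_0\|\ge1$. Since $g$ is bounded and
$0<\sigma<\sigma_\infty$, \eqref{eq:voc} with $J=\nu\Id$ gives
$\|y_t\|\le K'(e^{-\sigma t}\|y_0\|+1)$. Let $T=\sigma^{-1}\ln\|y_0\|$. Then
$\|y_t\|\le2K'e^{-\sigma t}\|y_0\|$ on $[0,T]$, and $\|y_T\|\le2K'$. Applying 1
to the ball of radius $2K'$, we get
$|y(t)|\le Ce^{-\sigma(t-T)}=Ce^{-\sigma t}\|y_0\|$ for $t\ge T$.

To prove 3, note that $y/r$ solves \eqref{eq:network} with $g$ replaced by
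$g(r\,\cdot)/r$. These maps have a common Lipschitz constant. They converge
locally uniformly to $y\mapsto\Gamma y$ as $r\to0$, and to $0$ as $r\to\infty$.
By continuous dependence, \eqref{eq:GES} passes to both linear limits. Testing it
on exponential solutions gives $\sigma\le\sigma_0$ and $\sigma\le\sigma_\infty$.
\end{proof}

The limit $r\to0$ in the last step uses neither \eqref{eq:cond} nor large initial
functions. Thus local exponential stability with rate $\sigma$ always implies
$\rho(\nu-\lambda)\ge\sigma$ for the eigenvalues $\lambda$ of $Wg'(0)$.

\begin{corollary}[Local stability implies global stability]\label{cor:half}
Let $W$ be layered, with at least one nonnegative eigenvalue. Let $g$ be
saturating with $g'(0)=\Id$, for instance $g_i=\tanh$. If $k_d\le1/2$ and
\eqref{eq:network} is locally exponentially stable, then it is globally
exponentially stable.
\end{corollary}

\begin{proof}
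Local stability gives $\nu-\lambda_+\in\cH$. By Lemma~\ref{lem:hurwitz}, $\cH$ is
a half-line, so \eqref{eq:cond} holds.
\end{proof}

\begin{remark}
The three CRRID designs of \cite[Section~4.1]{TBT} have $k_d=(2/3)^6$,
$9\sqrt5-20$ and $(4/5)^8$. They are therefore globally stabilizing, and every
solution is $O(e^{(s_1+\eps)t})$ for the assigned root $s_1=-5$, $-3$, $-7$,
respectively, and every $\eps>0$. The constant need not be uniform in the initial
function. In the third design, the shift \eqref{eq:shift} with $\sigma=7$ and
$a=\nu=1$ gives $U\approx1.74$ and $V\approx2.23$, while the first crossing for
this $V$ is at $u\approx1.44$. Hence $\sigma_\infty<7$. The gains below do not
have this defect.
\end{remark}

\subsection{Implementing the delayed PD controller}

\begin{corollary}[Prescribed global rate and delay margin]\label{cor:design}
Let $W$ be layered with $\lambda_-<\lambda_+$, and let
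$\sigma^*=\sigma^*(\nu-\lambda_+,\nu-\lambda_-)$ be given by
\eqref{eq:sigmastar}.
\begin{enumerate}
\item If $0<\sigma<\sigma^*$, the gains $(k_d,k_p)=(\alpha,\beta)$ of
\eqref{eq:gains} make \eqref{eq:network} globally exponentially stable with rate
$\sigma$ for every saturating $g$. If $\sigma>\max(\sigma^*,0)$, no pair of gains
does so.
\item Let $\lambda_+>\nu$. Gains that make \eqref{eq:network} globally
exponentially stable for every admissible $g$ exist if and only if
\[
\tau<\frac{\pi}{2(\lambda_+-\nu)}.
\]
One may then take $k_d=2/\pi$ and any $k_p\in(\lambda_+-\nu,\ \pi/(2\tau))$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion in 1 follows from Theorems~\ref{thm:rate}
and~\ref{thm:network}. Conversely, suppose that the rate $\sigma$ holds for
$g_i=\gamma\tanh$, for all $0\le\gamma\le1$. Then $\rho\ge\sigma$ on
$[\nu-\lambda_+,\nu-\lambda_-]$, so $\sigma\le\sigma^*$. For 2, apply
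Theorem~\ref{thm:rate} with $\sigma=0$. Since $b_2=\tau(\nu-\lambda_-)>0$, we
have $\omega_0=\pi/2$, and \eqref{eq:G} reads $\tau(\lambda_+-\nu)<\pi/2$.
\end{proof}

\begin{remark}
Consider the neuron \eqref{eq:neuron} with $\mu>\nu$. By the proof of
Lemma~\ref{lem:hurwitz}, for a given $k_d\in(-1,1)$, one has $\nu-\mu\in\cH$ for
some $k_p$ exactly when $\tau(\mu-\nu)<1+k_d$. The suprema of the feasible values
of $\tau(\mu-\nu)$ are therefore as follows.
\[
\begin{array}{l|cc}
&\text{local, }g'(0)=1&\text{global, all admissible }g\\\hline
\text{P controller}&1&1\\
\text{PD controller}&2&\pi/2
\end{array}
\]
\end{remark}

\subsection{Sharpness: oscillations around a stable rest state}\label{ss:sharp}

The necessity proofs above vary the slope of $g$ at the origin. We now show that
the obstructions persist when the rest state is stable, by constructing periodic
solutions. The tool is a standard Lyapunov--Schmidt reduction. For a
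$2\pi$-periodic function $z$, we write
$\hat z_k=\frac1{2\pi}\int_0^{2\pi}z(\theta)e^{-ik\theta}d\theta$. Functions of
period $2\pi/\omega$ in $t$ are regarded as functions of $\theta=\omega t$.

\begin{lemma}\label{lem:periodic}
Let $\tau=1$ and $|\alpha|<1$. Let $0$ be a simple eigenvalue of a real matrix
$J$, with $J\be=0$, $l^TJ=0$ and $l^T\be=1$. Let $b$ denote one of the parameters
$a$, $\beta$, the other being fixed. Assume that at a point $(\omega_*,b_*)$ with
$\omega_*>0$:
\begin{enumerate}
\item the map $(\omega,b)\mapsto\Delta_a(i\omega)\in\C$ vanishes and has an
invertible differential;
\item the matrices $\Delta_a(ik\omega)\Id+J$ are invertible for all odd $k\ge3$.
\end{enumerate}
Let $N(y,b)$ be continuous and odd in $y$, with $|N|\le\eps$ for $|y|\le2|\be|$
and $|b-b_*|\le1$. If $\eps$ is small enough, then for some
$(\omega,b)=(\omega_*,b_*)+O(\eps)$ the equation $(\cD+a+J)y=N(y,b)$ has a
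solution $y\in H^1_{\rm loc}(\R)$ with
\[
y(t+\pi/\omega)=-y(t),\qquad y(t)=\be\cos\omega t+O(\eps),\qquad
\Delta_a(i\omega)=2\,l^T\hat N_1 .
\]
Here $\hat N_k$ are the Fourier coefficients of $N(y,b)$. The constants do not
depend on $N$ or $t$.
\end{lemma}

\begin{proof}
Write $y=\be\cos\theta+z(\theta)$, with $z$ continuous,
$z(\theta+\pi)=-z(\theta)$ and $l^T\hat z_1=0$. Put
$M_k=\Delta_a(ik\omega)\Id+J$. The equation is equivalent to
\[
\Delta_a(i\omega)=2\,l^T\hat N_1,\qquad
M_1\hat z_1=(\Id-\be\,l^T)\hat N_1,\qquad
M_k\hat z_k=\hat N_k\quad(k=3,5,\dots).
\]
Near $(\omega_*,b_*)$, the matrix $M_1$ is uniformly invertible on $\ker l^T$,
and $\|M_k^{-1}\|\le C/k$ for odd $k\ge3$. Given $(z,\omega,b)$, compute the
$\hat N_k$. Define a new $z$ by the last two relations, and a new pair
$(\omega,b)$ by the first one and the inverse function theorem. This is a
continuous map on a small closed ball centered at $(0,\omega_*,b_*)$ in
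$C^0\times\R^2$. Its image lies within $O(\eps)$ of the center in
$H^1\times\R^2$, so it is relatively compact. Schauder's theorem gives a fixed
point.
\end{proof}

By a \emph{sigmoid} we mean a smooth, odd, bounded function $g$ that is concave
on $[0,\infty)$ and satisfies $g'>0$ and $g'(0)=1$.

\begin{theorem}[The constants $\pi/2$ and $1/2$]\label{thm:sharp}
Consider the neuron \eqref{eq:neuron} with the feedback \eqref{eq:PD}.
\begin{enumerate}
\item Let $\tau(\mu-\nu)\ge\pi/2$. For every pair of gains with
$\nu-\mu\in\cH$, there is a sigmoid $g$ for which the closed loop has a
nonconstant periodic solution.
\item Let $g=\tanh$, $\tau>0$ and $1/2<k_d<1$. There are $\nu,\mu,k_p>0$ for
which the origin is locally exponentially stable and there is a nonconstant
periodic solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau=1$. Suppose that $\cH$ has a bounded component $(-\beta,a_*)$, where
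$a_*=A(\omega_1)<0$, and that $\beta>\inf B$. Then Lemma~\ref{lem:periodic}
applies at $(\omega_1,a_*)$ with $n=1$, $J=0$, $\be=1$ and $b=a$. Indeed,
$\partial_a\Delta_a=1$ and $Y'(\omega_1)=B'(\omega_1)\sin\omega_1\ne0$, and
$\pm i\omega_1$ are the only imaginary roots of $\Delta_{a_*}$ by
\eqref{eq:crossing}.

In 1, we have $\beta>\mu-\nu\ge\pi/2=B(\pi/2)$. As in the proof of
Theorem~\ref{thm:rate}, $\nu-\mu$ lies in a bounded component. Hence
$\gamma=(\nu-a)/\mu$ belongs to $(0,1)$ for $a$ near $a_*$. With
$g(r)=\gamma r+(1-\gamma)\eps\tanh(r/\eps)$, the closed loop reads
\[
(\cD+a)y=(\mu-\nu+a)\,\eps\tanh(y/\eps).
\]
For small $\eps$, Lemma~\ref{lem:periodic} gives a value of $a$ and a nonconstant
periodic solution with $|y|\le2$. To make $g$ bounded, multiply $g'$ by a smooth,
positive, even, integrable function that equals $1$ on $[-2,2]$ and is
nonincreasing on $[0,\infty)$. The result is a sigmoid with the same periodic
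solution.

In 2, choose $\beta\in(\inf B,1+\alpha)$, which is possible because
$\alpha>1/2$. Take $\mu=3$ and $\nu=a+3$; then $\nu>0$ for $a$ near $a_*$, since
$a_*>-\beta>-2$. The function $\tilde y=y/\sqrt\eps$ solves
$(\cD+a)\tilde y=-\eps\tilde y^3+O(\eps^2)$ as long as $|\tilde y|\le2$.
Lemma~\ref{lem:periodic} gives a periodic solution with
$\Delta_a(i\omega)=-3\eps/4+O(\eps^2)$. Since $\Delta_a(i\omega_1)=a-a_*$, local
inversion yields $a=a_*-3\eps/4+O(\eps^2)$. For small $\eps$, this point lies in
$(-\beta,a_*)\subset\cH$, so the origin is locally exponentially stable.
\end{proof}

Condition \eqref{eq:cond} makes sense for every symmetric $W$. It then says that
all linear networks $g(y)=\Gamma y$, with $\Gamma$ diagonal and
$0\le\Gamma\le\Id$, are exponentially stable. The last theorem shows that it is
no longer sufficient when $W$ has eigenvalues of both signs.

\begin{theorem}[Indefinite weights]\label{thm:indefinite}
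Let $W$ be symmetric, irreducible and indefinite. There exist $\nu,\tau,k_p>0$
such that \eqref{eq:cond} holds with $k_d=2/\pi$, and smooth, odd, bounded
functions $g_i$ with $0<g_i'<1$, such that \eqref{eq:network} has a nonconstant
periodic solution.
\end{theorem}

\begin{proof}
Choose $\tau=3/(2\lambda_+)$ and $\nu=1/(4\tau)$. After rescaling time, $\tau=1$,
$\lambda_+=3/2$ and $\nu=1/4$. Put $\lambda=5/4$ and $\alpha=2/\pi$. Then $B$ has
its minimum $\pi/2$ at $\omega=\pi/2$. By Lemma~\ref{lem:hurwitz},
\eqref{eq:cond} holds whenever $5/4<\beta<\pi/2$.

\emph{Step 1.} We find a diagonal matrix $\Gamma$, with diagonal entries in
$(0,1)$, such that $\lambda$ is a simple eigenvalue of $W\Gamma$ whose
eigenvector $\be$ has no zero entry. For $\zeta\ne0$, set
$\gamma_i=\lambda\zeta_i/(W\zeta)_i$ on the support of $\zeta$, and $\gamma_i=0$
elsewhere. When these numbers are defined, $\be=W\zeta/\lambda$ satisfies
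$\Gamma\be=\zeta$ and $W\Gamma\be=\lambda\be$. Call $\zeta$ \emph{good} if
$0<\gamma_i<1$ on its support and the eigenvalue $\lambda$ is simple. This
property is open among vectors with a given support.

Take a minimal principal submatrix of $W$ whose largest eigenvalue exceeds
$\lambda$. By minimality, no eigenvector for that eigenvalue has a zero entry, so
the eigenvalue is simple. Its eigenvector, extended by zero, is good.

Suppose that a good vector $\zeta$ does not have full support. By irreducibility,
after a small perturbation we have $(W\zeta)_j\ne0$ for some $j$ outside the
support. Give $\zeta_j$ a small value with the sign of $(W\zeta)_j$. This changes
$\Gamma$ only slightly and makes $\gamma_j$ positive, so the new vector is good.
Repeating the argument, we reach a good vector with full support.

\emph{Step 2.} The matrix $\Gamma W$ is similar to $\Gamma^{1/2}W\Gamma^{1/2}$,
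so it has an eigenvalue $\lambda'<0$, with a real eigenvector $\bc$. Note that
$\bc^TW\bc=\lambda'\bc^T\Gamma^{-1}\bc<0$. Since $\be_i\ne0$ and $\cos3\theta$ is
an odd polynomial in $\cos\theta$, there are smooth, odd, compactly supported
functions $\chi_i$ with
\[
\chi_i(\be_i\cos\theta)=\bc_i\cos3\theta .
\]
Let $g(y)=\Gamma y+\eps\chi(y)$, so that $0<g_i'<1$ for small $\eps$. The network
reads
\[
(\cD+a+J)y=\eps W\chi(y),\qquad a=-1,\quad J=\lambda\Id-W\Gamma .
\]
We apply Lemma~\ref{lem:periodic} with $b=\beta$ at $\omega_*=b_*=\pi/2$. At this
point $\Delta_{-1}(i\omega)=0$, and its partial derivatives in $\omega$ and
$\beta$ are $2/\pi-\pi/2$ and $-i$. Moreover, $J$ has real spectrum and
$Y(k\pi/2)>0$ for odd $k\ge3$. We obtain a periodic solution
$y=\be\cos\theta+O(\eps)$, along which $\chi(y)=\bc\cos3\theta+O(\eps)$.
Consequently,
\[
\hat\chi_3=\bc/2+O(\eps),\qquad\sum_{k\ne\pm3}|\hat\chi_k|^2=O(\eps^2).
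\]
In particular, $\Delta_{-1}(i\omega)=2\eps\,l^TW\hat\chi_1=O(\eps^2)$. Hence both
$\omega$ and $\beta$ equal $\pi/2+O(\eps^2)$.

\emph{Step 3.} It remains to prove that $\beta<\pi/2$. For odd $k\ge1$, put
$L_k=\Delta_\nu(ik\omega)\ne0$ and $\xi_k=\hat g_k/L_k$, where $\hat g_k$ are the
Fourier coefficients of $g(y)$. Then $\hat y_k=W\xi_k$. As $g$ is a gradient,
$\langle g(y),\dot y\rangle$ has mean zero. By Parseval's identity, this means
\begin{equation}\label{eq:balance}
\sum_{k=1,3,5,\dots}k\,Y(k\omega)\;\xi_k^*W\xi_k=0 .
\end{equation}
We have $\xi_1=\Gamma\be/(2\lambda)+O(\eps)$, so $\xi_1^*W\xi_1$ tends to
$\be^T\Gamma\be/(4\lambda)>0$ as $\eps\to0$. For $k\ge3$, the relation
$\hat g_k=\Gamma\hat y_k+\eps\hat\chi_k$ gives
$\xi_k=\eps(L_k\Id-\Gamma W)^{-1}\hat\chi_k$. Thus
$|\xi_k|\le C\eps|\hat\chi_k|/k$, and the terms with $k\ge5$ in
\eqref{eq:balance} add up to $O(\eps^4)$. Since $Y(3\omega)=2\pi+O(\eps^2)$, the
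term with $k=3$ equals
\[
\frac{3\pi\,\bc^TW\bc}{2\,|L_3-\lambda'|^2}\,\eps^2+O(\eps^3),
\]
whose leading coefficient is negative. Hence \eqref{eq:balance} forces
$Y(\omega)\ge c_0\eps^2$ for some $c_0>0$. On the other hand, $B'(\pi/2)=0$ gives
$B(\omega)=\pi/2+O(\eps^4)$. By \eqref{eq:AB},
\[
\beta=B(\omega)-\frac{Y(\omega)}{\sin\omega}<\frac\pi2
\]
for small $\eps$. Finally, we make the $g_i$ bounded by changing them outside the
range of $y$, as in the proof of Theorem~\ref{thm:sharp}.
\end{proof}

Together with Theorem~\ref{thm:network}, this gives a classification.

\begin{corollary}
Let $W$ be symmetric and irreducible. Condition \eqref{eq:cond} implies global
exponential stability of \eqref{eq:network} for all $\nu$, $\tau$, $k_p$, $k_d$
and all admissible $g$ if and only if $W$ is positive or negative semidefinite.
\end{corollary}

\section{Discussion}\label{s:discussion}

For gradient systems and layered networks under delayed PD feedback, global
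stabilization over a sector is a spectral problem. It concerns a segment of
quasipolynomials, of which the linearization at the origin is only one. When
$k_d\le1/2$, stability of the left endpoint implies stability of the segment, so
partial pole placement is already a global method. For larger derivative gains,
the Hurwitz set may split into two intervals. The delays with
$\pi/2\le\tau(\mu-\nu)<2$ can be handled locally only by placing $\nu-\mu$ in the
bounded interval, which the slope of a saturating neuron must leave.

Three questions remain open. The margin $\pi/2$ and the rate $\sigma^*$ are
optimal for classes of activations; for the single function $\tanh$ and
$k_d>1/2$, we have not determined the exact region of global stability.
Theorem~\ref{thm:indefinite} shows that \eqref{eq:cond} is insufficient for
indefinite weights, but does not give the condition that should replace it.
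Finally, Lemma~\ref{lem:convex} is specific to first-order equations with one
delay, and we do not know whether it has a counterpart for higher orders or
several delays.

\begin{thebibliography}{99}

\bibitem{Altshuller}
D.~A. Altshuller,
\textit{A partial solution of the Aizerman problem for second-order systems with
delays}, IEEE Transactions on Automatic Control, 53(9), 2008.

\bibitem{BMN}
I.~Boussaada, G.~Mazanti and S.-I. Niculescu,
\textit{The generic multiplicity-induced-dominancy property from retarded to
neutral delay-differential equations: When delay-systems characteristics meet the
zeros of Kummer functions}, Comptes Rendus. Math\'ematique, 360:349--369, 2022.

\bibitem{CGDRB}
V.~Centorrino, A.~Gokhale, A.~Davydov, G.~Russo and F.~Bullo,
\textit{Euclidean contractivity of neural networks with symmetric weights},
arXiv:2302.13452, 2023.

\bibitem{FK}
H.~I. Freedman and Y.~Kuang,
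\textit{Stability switches in linear scalar neutral delay equations},
Funkcialaj Ekvacioj, 34:187--209, 1991.

\bibitem{Gannot}
O.~Gannot, \textit{Frequency criteria for exponential stability},
arXiv:1910.10855, 2019.

\bibitem{Gil}
M.~I. Gil', \textit{On Aizerman's type problem for neutral type systems},
European Journal of Control, 19(2):113--117, 2013.

\bibitem{HVL}
J.~K. Hale and S.~M. Verduyn Lunel,
\textit{Introduction to Functional Differential Equations}, Springer, 1993.

\bibitem{Hopfield}
J.~J. Hopfield,
\textit{Neurons with graded response have collective computational properties
like those of two-state neurons}, Proceedings of the National Academy of
Sciences, 81(10):3088--3092, 1984.

\bibitem{LK}
G.~A. Leonov and N.~V. Kuznetsov,
\textit{Hidden attractors in dynamical systems. From hidden oscillations in
Hilbert--Kolmogorov, Aizerman, and Kalman problems to hidden chaotic attractor in
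Chua circuits}, International Journal of Bifurcation and Chaos, 23(1):1330002,
2013.

\bibitem{MM}
R.~H. Middleton and D.~E. Miller,
\textit{On the achievable delay margin using LTI control for unstable plants},
IEEE Transactions on Automatic Control, 52(7):1194--1207, 2007.

\bibitem{Popov}
V.~M. Popov,
\textit{Absolute stability of nonlinear systems of automatic control},
Automation and Remote Control, 22:857--875, 1961.

\bibitem{PH}
V.~M. Popov and A.~Halanay,
\textit{On the stability of nonlinear automatic control systems with lagging
argument}, Automation and Remote Control, 23:783--786, 1962.

\bibitem{Rasvan}
V.~R\u asvan,
\textit{Delay-independent and delay-dependent Aizerman problem}, in V.~D. Blondel
and A.~Megretski (eds.), Unsolved Problems in Mathematical Systems and Control
Theory, Princeton University Press, 2004.

\bibitem{SBN}
T.~Schmoderer, I.~Boussaada and S.-I. Niculescu,
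\textit{On boundary control of the transport equation. Assigning real spectra \&
exponential decay}, IEEE Control Systems Letters, 2023.

\bibitem{SDB}
G.~J. Silva, A.~Datta and S.~P. Bhattacharyya,
\textit{New results on the synthesis of PID controllers},
IEEE Transactions on Automatic Control, 47(2):241--252, 2002.

\bibitem{TBT}
C.~Tamekue, I.~Boussaada and K.~Trabelsi,
\textit{Prescribed exponential stabilization of scalar neutral differential
equations: Application to neural control}, arXiv:2406.13730, 2024.

\end{thebibliography}
\end{document}
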